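# A Trichotomy for Mixed-Integer Bilevel Problems with Convex Quadratic Followers and Unbounded Variables

Claude

*Autonomous unpublished manuscript*

**Abstract** Exact methods for mixed-integer bilevel optimization normally require finite bounds on all variables. We determine when these bounds can be dispensed with for followers that maximize a concave quadratic function subject to linear constraints, where the leader acts affinely on the linear objective coefficients and on the right-hand side. Fix such a follower, and let an optimistic leader face arbitrarily many independent copies of it under linear coupling constraints. We prove that feasibility is then NP-complete, ∃ℝ-complete or undecidable, and that an algorithm can tell which. The cases are separated by the shape of the curves along which the follower is indifferent between two optimal responses. For every follower outside the undecidable case and every quadratic leader objective, a finite supremum is preserved by variable bounds with polynomially many bits, and a second bounded problem detects unboundedness. This applies whenever the follower's constraints contain no continuous leader variable, and a finite optimum is then attained. In contrast, copies of one on/off generator with a start-up cost, whose price and capacity are set by the leader, already give an undecidable problem.

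**Keywords** Bilevel Optimization · Mixed-Integer Quadratic Programming · Variable Bounds · Decidability · Existential Theory of the Reals

**Mathematics Subject Classification (2020)** 90C11 · 90C20 · 90C60 · 91A65

## 1 Introduction

In tariff design, pricing and capacity planning, a leader commits to a decision and followers answer with plans that are optimal for them. If these plans involve discrete choices, exact methods have to enumerate them in some form. Merkert, Orlinskaya and Weninger [13] give such a method for a broad class of nonlinear problems and deduce that the optimum is attained. Their Assumption 1 requires finite bounds on all variables. Their Assumption 4 keeps continuous leader variables out of the follower's constraints. We drop both and ask for which followers the leader's problem can still be solved exactly.

A *follower* receives a leader decision $u=(x^u,y^u)\in\mathbb R^{m_R}\times\mathbb Z^{m_Z}$ and solves

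$$
\begin{aligned}
\max_{v}\quad & f(u,v)=(c+Cu)^\top v-\tfrac12 v^\top Qv\\
\text{s.t.}\quad & Av\le b+Bu,\qquad v=(x^l,y^l)\in\mathbb R^{n_R}\times\mathbb Z^{n_Z},
\end{aligned}\tag{1.1}
$$

with $Q$ positive semidefinite. Its *response graph* $\Gamma$ is the set of pairs $z=(u,v)$ such that $v$ is optimal for $u$. The leader faces $p\ge0$ copies of the follower and solves

$$
\max\ F(w)\quad\text{s.t.}\quad Ew\le b^u,\quad w=(w^0,z^1,\dots,z^p),\quad z^1,\dots,z^p\in\Gamma. \tag{BP}
$$

Here $w^0$ collects further continuous and integer leader variables, and $F$ is quadratic. The copies together form one follower with block structure, so (BP) is an ordinary optimistic bilevel problem.

### 1.1 Contribution

We classify all followers (1.1) by their *ties*, which are two-parameter families of leader decisions with two competing responses. A tie is *curved* if both responses are optimal along an arc of a conic. It is *drifting* if, roughly, both are optimal along a hyperbola on which one parameter grows through the integers while the other tends to zero. For a fixed follower, Theorem 6.3 shows that feasibility of (BP) is

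- undecidable if the follower has a drifting tie,
- ∃ℝ-complete if it has a curved tie but no drifting tie,
- NP-complete otherwise.

Which case applies can be computed from the data.

If there is no drifting tie, we prove more, and the follower may be part of the input. Variable bounds with polynomially many bits preserve every finite supremum, and (BP) reduces in polynomial time to two bounded problems (Theorem 5.2, Corollary 5.3). Since a drifting tie makes the problem undecidable, its absence is the weakest hypothesis on the follower that can replace variable bounds in (BP).

Assumption 4 of [13] was introduced to keep the feasible set closed. We show that it also excludes drifting ties. For problems of the form (BP), the attainment theorem of [13] therefore needs no variable bounds, provided the supremum is finite.

The hardness results use several copies of the follower and coupling constraints. We make no claim about a single copy of a follower with a drifting tie. The bounds are worst-case estimates and are not meant as practical big-M values.

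### 1.2 Paper Structure

Section 2 defines ties and gives examples and sufficient conditions. Section 3 derives undecidability from a drifting tie. Section 4 contains the main step: without drifting ties, the response graph is periodic. Section 5 deduces the variable bounds, and Section 6 completes the trichotomy. We conclude in Section 7.

### 1.3 Existing Literature

The projection-based methods [21, 13] and the fixed-dimension algorithm of [11] assume bounded variables. Even then, continuous linking variables can prevent attainment [20]. The sets representable by linear mixed-integer bilevel problems are studied in [2].

The closest result on unbounded problems is due to Sugishita and Carvalho [18]. They prove that all-integer linear bilevel problems, and a variant with bilinear objectives, have optimal solutions of polynomial size. They use test sets to write the feasible set as a union of integer points of polyhedra. No such description exists in our setting, since $\Gamma$ can be curved (Example 2.5). The related occurrence of irrational equilibria in mixed-integer games is analyzed in [7].

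For single-level quadratic problems, solutions of polynomial size are established in [19, 5], and attainment under quadratic constraints is studied in [6]. Our Lemma 5.1 is a version of the argument in [5] that is uniform in a real linear term. Lemma 4.2 follows the proximity arguments of [4, 8, 9]. Jeroslow [10] showed that integer programming with quadratic constraints is undecidable.

Classifying problems by the relation whose copies they use goes back to Schaefer [16]. Our three cases parallel Peterzil's theorem [15] that exactly one semialgebraic structure lies strictly between the real vector space and the real field. That theorem concerns first-order definability and involves no integer variables. The principle that a curved constraint causes ∃ℝ-hardness is developed in [14]. We are not aware of an earlier classification of this kind in bilevel optimization.

## 2 General Setting and Ties

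We work under two assumptions.

**Assumption A** *The data $A,B,b,C,c,Q$ are integer, and $Q$ is symmetric positive semidefinite.*

**Assumption B** *We have $F(w)=\frac12w^\top Hw+h^\top w$ with $H$ symmetric, and $H,h,E,b^u$ are integer.*

The matrix $H$ may be indefinite, and no variable needs to be bounded. Rational constraints are scaled to integer ones without further mention.

We write $\mathbb N=\{0,1,\dots\}$ and use the maximum norm. Let $n$ be the dimension of $v$ and $N$ that of $z=(u,v)$. Let $\mathbb M\subseteq\mathbb R^N$ be the set of points satisfying the integrality conditions. The coordinates subject to these conditions are the *integer components*. The follower's slack and gradient are

$$s(z)=b+Bu-Av,\qquad \gamma(z)=c+Cu-Qv,$$

and the gain of a *move* $d$ is

$$\varphi(z,d)=f(u,v+d)-f(u,v)=\gamma(z)^\top d-\tfrac12d^\top Qd .$$

**Definition 2.1** A *tie* consists of rational affine maps $u,v,v'$ defined on a parameter plane $\mathbb R^2$. Its *indifference polynomial* is $q=f(u,v')-f(u,v)$. The tie is *active* at a parameter point if $(u,v)\in\Gamma$ and $(u,v')\in\Gamma$ there.

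A tie can be active only where $q=0$. The leader can require activity by means of two copies of the follower and linear equations.

**Definition 2.2** A tie is *curved* if the integer components of $u,v,v'$ are constant, $\{q=0\}$ is a nondegenerate conic, and the tie is active along an arc of it.

**Definition 2.3** A tie with parameters $(\tau,k)$ is *drifting* if the following hold.

- (D1) The integer components of $u,v,v'$ do not depend on $\tau$, and $v'-v$ does not depend on $k$.
- (D2) We have $q=\kappa\,(k\tau-\pi(\tau))$ with $\kappa\ne0$, where $\pi(\tau)=\pi_0+\pi_1\tau+\pi_2\tau^2$ and $\pi_0>0$.
- (D3) For all sufficiently large integers $k$, the tie is active at $(\tau_k,k)$, where $\tau_k$ is the smallest positive root of $k\tau=\pi(\tau)$.

A follower without a drifting tie is called *tame*.

Note that $k\tau_k\to\pi_0$, and that the conic in (D2) is nondegenerate. A nondegenerate conic contains no segment. Hence, if $\Gamma$ is a finite union of polyhedra, there is neither a curved nor a drifting tie.

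*Example 2.4* A generator with start-up cost $c_0$ receives a price $x^u_1$ and a capacity $x^u_2$ and solves

$$\max\ \{x^u_1x^l-c_0y^l:\ 0\le x^l\le x^u_2,\ x^l\le y^l\le1,\ y^l\in\mathbb Z\}.$$

For $c_0>0$, the maps $u=(k,\tau)$, $v=(0,0)$, $v'=(\tau,1)$ form a drifting tie with $q=k\tau-c_0$. For $c_0\le0$, switching on never hurts, and $\Gamma$ is a finite union of polyhedra. So the classification cannot be read off from which coefficients vanish.

*Example 2.5* Consider the follower

$$\max\ \{2x^u_1x^l-(x^l)^2-x^u_2y^l:\ 0\le x^l\le y^l\le 1,\ y^l\in\mathbb Z\}.$$

The responses $(0,0)$ and $(x_1^u,1)$ are both optimal when $x_2^u=(x_1^u)^2$ and $0<x_1^u<1$. This is a curved tie. The follower is tame by the next result.

**Proposition 2.6** *A follower is tame in each of the following cases.*

1. *The columns of $B$ belonging to $x^u$ vanish (Assumption 4 of [13]).*
2. *The gradient $\gamma$ is bounded on $\{z:s(z)\ge0\}$, as is the case if $C=0$ and $Q=0$.*
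3. *The follower has no integer variables.*

*Proof* Suppose there is a drifting tie. Since $\tau_k\to0$ and $\tau_k>0$, an affine function that vanishes at infinitely many points $(\tau_k,k)$ vanishes identically.

In case 1, (D1) gives $B\,\partial_\tau u=0$. Choose infinitely many of the points $(\tau_k,k)$ at which the same set $I$ of constraints is tight for $v$. Then $s_I(u,v)$ vanishes identically, so $A_I\,\partial_\tau v=0$. The integer components of $\partial_\tau v$ are zero. At the chosen points the follower can therefore move in both directions $\pm\partial_\tau v$, and optimality gives $\gamma(u,v)^\top\partial_\tau v=0$. This equation also holds identically, whence $\partial_\tau f(u,v)=(C\partial_\tau u)^\top v$. The same applies to $v'$. Thus $\partial_\tau q=(C\partial_\tau u)^\top(v'-v)$ does not depend on $k$, contrary to (D2).

In case 2, $\gamma(u,v)$ is bounded at the points $(\tau_k,k)$ and hence independent of $k$. Then so is $q=\varphi((u,v),v'-v)$, contrary to (D2).

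In case 3, the tie remains drifting if we relax the integrality of $u$. By the KKT conditions, $\Gamma$ is then a finite union of polyhedra, a contradiction. □

## 3 Consequences of a Drifting Tie

The leader has access only to the points $(\tau_k,k)$ of a hyperbola. This is enough to square integers.

**Lemma 3.1** *Suppose the follower has a drifting tie. Then the relation $a'=a^2$ between integers $a\ge1$ and $a'$ can be imposed in (BP) with linear constraints, auxiliary variables and eight copies of the follower.*

*Proof* Put $\chi(\tau)=\pi_0/\tau+\pi_1+\pi_2\tau$, so that $\chi(\tau_k)=k$. Fix a rational $\tau^*>0$ such that $\chi$ is strictly decreasing on $(0,\tau^*]$. Fix $k_0$ such that, for all integers $k\ge k_0$, we have $\tau_k\le\tau^*$ and the tie is active at $(\tau_k,k)$. Let $\mathrm{Tie}(\tau,k)$ denote the constraints

$$k\in\mathbb Z,\qquad k\ge k_0,\qquad 0\le\tau\le\tau^*,\qquad\text{the tie is active at }(\tau,k).$$

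Activity implies $k\tau=\pi(\tau)$, which excludes $\tau=0$. So for an integer $k\ge k_0$ these constraints hold exactly if $\tau=\tau_k$.

Let $\delta_k=\tau_k-\tau_{k+1}\in(0,\tau_k)$. From $\chi(\tau_{k+1})-\chi(\tau_k)=1$ we obtain

$$\frac{\pi_0}{\delta_k}=\frac{\pi_0}{\tau_k}\cdot\frac{\pi_0}{\tau_{k+1}}-\pi_0\pi_2=(k-\pi_1-\pi_2\tau_k)(k+1-\pi_1-\pi_2\tau_{k+1})-\pi_0\pi_2 .$$

Since $k\tau_k$ is bounded, there is an integer $\eta$ with

$$|\chi(\delta_k)-k^2-(1-2\pi_1)k|\le\eta\qquad\text{for all }k\ge k_0. \tag{3.1}$$

Choose a positive integer $\nu\ge k_0$ with $\nu^2>2\eta+2$. Use four copies of $\mathrm{Tie}$ to make $\tau_k,\tau_{k+1},\tau_{k'},\tau_{k'+1}$ available as variables, and impose

$$k=\nu a,\qquad \tau_{k'+1}\le\tau_k-\tau_{k+1}\le\tau_{k'},\qquad |k'-\nu^2a'-(1-2\pi_1)k|\le\eta+1 .$$

The middle condition says $k'\le\chi(\delta_k)\le k'+1$. With (3.1), the constraints imply $\nu^2|a'-a^2|\le2\eta+2$, so $a'=a^2$. Conversely, if $a'=a^2$, they are satisfied by $k'=\lfloor\chi(\delta_k)\rfloor\ge k$. □

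**Theorem 3.2** *Suppose the follower has a drifting tie.*

1. *Feasibility of (BP) is undecidable, even if $p$ and $E$ are fixed and only the right-hand side of one equation varies.*
2. *Some instance with $p=2$ and a linear objective has a closed feasible set and a finite supremum that exceeds the supremum over every bounded subset of the feasible set.*

*Proof* By Matiyasevich's theorem [12], there is an integer polynomial $P$ such that the set of $t\in\mathbb N$ for which $P(t,a_1,\dots,a_m)=0$ is solvable in $\mathbb N$ is undecidable. With auxiliary variables, this equation becomes a fixed system of linear equations and products of natural numbers, in which $t$ occurs once. Each product is expressed through Lemma 3.1 and the identity

$$2(a+1)(a'+1)=(a+a'+2)^2-(a+1)^2-(a'+1)^2.$$

For the second statement, maximize $-\tau$ subject to $\mathrm{Tie}(\tau,k)$. □

## 4 The Response Graph of a Tame Follower

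Our goal is to show that tame followers have the following property.

**Definition 4.1** A set $S\subseteq\mathbb R^N$ is *$M$-periodic* if each of its points lies in a set $x+R\,\mathbb N^m\subseteq S$, where $m\le N$, $\|x\|\le M$, and $R$ is an integer matrix with entries of absolute value at most $M$.

The base point $x$ may be irrational.

Let $L$ be the encoding length of the follower. We call rational data *short* if their encoding length is at most $\operatorname{poly}(L)$. We write $a\lesssim a'$ for $a\le2^{\operatorname{poly}(L)}a'$. All polynomials are independent of the follower and are fixed in their order of appearance.

### 4.1 Polyhedral Tools and Proximity

We use the following standard facts [17, Chapters 10 and 17]. Let $P=\{y\in\mathbb R^m:Ty\le t\}\neq\emptyset$ with $T,t$ integer. Let $a\ge1$ bound the entries of $T$, and put $\Delta=(ma)^m$.

- (P1) The cone $\operatorname{rec}P$ is generated by integer vectors of norm at most $\Delta$. Each element is a combination of at most $m$ of them.
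- (P2) We have $P=\operatorname{conv}Y+\operatorname{rec}P$ for a finite set $Y$. Each point of $Y$ has norm at most $\Delta\|t\|$ and a common denominator at most $\Delta$.
- (P3) Each integer point of $P$ lies in a set $y+V\mathbb N^{m'}\subseteq P$ with $m'\le m$, where $y$ and $V$ are integer, $\|y\|\le\Delta(\|t\|+m)$, and $\Delta$ bounds the entries of $V$.
- (P4) A point that violates no inequality by more than $\varepsilon$ is within distance $m\Delta\varepsilon$ of $P$.

None of these bounds depends on the number of inequalities.

**Lemma 4.2** *There is a short integer $D$ such that the following hold for every $u$.*

1. *A feasible point of (1.1) that is not optimal can be improved by a move of norm at most $D$.*
2. *Within distance $D$ of each optimal solution of (1.1) there is an optimal solution of its continuous relaxation.*
3. *If (1.1) is feasible, then it has an optimal solution within distance $D$ of each optimal solution of the relaxation.*

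*Proof* By symmetric Gaussian elimination, $Q=\sum_i\omega_ig_ig_i^\top$ with $\omega_i>0$ and short integer vectors $g_i$. Let $v,v'$ be feasible for the relaxation, and put $z=(u,v)$. Consider the cone of all $e$ such that, for each $a$ among the rows of $A$ and the $g_i$, we have $a^\top e\ge0$ if $a^\top(v'-v)\ge0$, and $a^\top e\le 0$ otherwise.

By (P1), $v'-v=\sum_{j\le n}\mu_je_j$ with $\mu_j\ge0$ and short integer vectors $e_j$ from this cone. Let $D$ be $n$ times the bound on $\|e_j\|$. Put $g=\sum_j\lfloor\mu_j\rfloor e_j$ and $d=v'-v-g$, so that $\|d\|\le D$.

Every point $v+\sum_j\mu_j'e_j$ with $0\le\mu_j'\le\mu_j$ satisfies the constraints. Moreover, $e^\top Qe'\ge0$ for $e,e'$ in the cone, so $\varphi(z,\cdot)$ is subadditive there. Hence

$$\varphi(z,v'-v)\le\varphi(z,d)+\varphi(z,g)\le\varphi(z,d)+\sum_j\lfloor\mu_j\rfloor\varphi(z,e_j).$$

If $v,v'$ are mixed-integer and $v'$ is better, then $d$ or some $e_j$ with $\mu_j\ge1$ is an improving move. This proves statement 1.

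The first inequality can be rewritten as

$$f(u,v'-g)\ge f(u,v')+f(u,v)-f(u,v+g).$$

If $v$ is optimal for (1.1) or for the relaxation, then $f(u,v)\ge f(u,v+g)$. So $v'-g$ is at least as good as $v'$ and lies within distance $D$ of $v$. It is mixed-integer whenever $v'$ is. Statements 2 and 3 follow by compactness. □

### 4.2 Cells and Winners

Let $\Pi$ be the set of $z\in\mathbb R^N$ such that $s(z)\ge0$ and the relaxation has an optimal solution within distance $D$ of $v$. Then $\Gamma\subseteq\Pi$. By the KKT conditions, $\Pi$ is a finite union of projections of polyhedra with short data. It is therefore a finite union of polyhedra described by short inequalities [17, Theorem 10.2].

A *rule* is an affine map $d:\mathbb R^N\to\mathbb R^n$ whose integer components are constant integers. It is *admissible* at $z$ if $Ad(z)\le s(z)$ and $\|d(z)\|\le2D$.

**Lemma 4.3** *For each $z\in\Pi\cap\mathbb M$ there is a short rule $d$, admissible at $z$, such that $v+d(z)$ is optimal for (1.1).*

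*Proof* By Lemma 4.2 there is an optimal solution $v+d^*$ with $\|d^*\|\le2D$. Maximize $\varphi(z,d)$ subject to $Ad\le s(z)$ and $\|d\|\le2D$, with the integer components fixed to those of $d^*$. Write down the KKT system in which the constraints tight at $d^*$ are equations and only these have multipliers. It defines a nonempty pointed polyhedron, all of whose points yield optimal moves. A vertex solves a nonsingular subsystem with a short matrix and a right-hand side that is a short affine function of $z$. Cramer's rule gives the rule. □

Take the finitely many rules whose encoding length obeys the bound of Lemma 4.3. Collect the affine functions in their admissibility conditions and in the description of $\Pi$. A *cell* is a maximal subset $\sigma\subseteq\Pi$ on which all these functions have constant signs. Each cell is a relatively open polyhedron with short inequalities. We write $\operatorname{rec}\sigma$ for the recession cone of its closure $\bar\sigma$, and note that $\sigma+\operatorname{rec}\sigma=\sigma$.

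Fix a cell $\sigma$. Let $d_j$, $j\in J$, be the rules admissible on it, including $d_0=0$. Put $\varphi_j(z)=\varphi(z,d_j(z))$ and define the set of *winners*

$$W(z)=\operatorname*{argmax}_{j\in J}\varphi_j(z).$$

By Lemma 4.3,

$$(u,v+d_j(z))\in\Gamma\iff j\in W(z)\qquad\text{for }z\in\sigma\cap\mathbb M. \tag{4.1}$$

In particular, $\Gamma$ is the intersection of $\mathbb M$ with a semialgebraic set.

Each $d_j$ is bounded on $\sigma$, so it is constant along $\operatorname{rec}\sigma$. With $\alpha_j(z)=(C,\,-Q)^\top d_j(z)$, this gives

$$\varphi_j(z+r)=\varphi_j(z)+\alpha_j(z)^\top r,\qquad\alpha_j(z+r)=\alpha_j(z)\qquad\text{for }r\in\operatorname{rec}\sigma. \tag{4.2}$$

On $\bar\sigma$ we have $\|\alpha_j(z)\|\lesssim1$ and $|\varphi_j(z)|\lesssim1+\|z\|$.

A *slice* $X$ is a nonempty set of the form $\sigma\cap\mathbb M\cap\{\text{integer components fixed}\}$. It is a relatively open rational polyhedron.

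The following lemma is the only place in this section where tameness is used directly.

**Lemma 4.4** *Let the follower be tame. Let $X$ be a slice of $\sigma$, let $x\in\bar X$ and $y\in X$ be rational, and let $r\in\operatorname{rec}\sigma$ be integer. Put*

$$J_0=\operatorname*{argmax}_{j\in J}\alpha_j(x)^\top r,\qquad J_1=\operatorname*{argmax}_{j\in J_0}\alpha_j(y)^\top r .$$

*Then $\max_{j\in J_1}\varphi_j(x)=\max_{j\in J_0}\varphi_j(x)$.*

*Proof* Suppose the left side is smaller. The point $z(\tau,k)=x+\tau(y-x)+kr$ lies in $\sigma$ for $0<\tau\le1$ and $k\ge0$, and in $\mathbb M$ if $k$ is an integer. By (4.2),

$$\varphi_j(z(\tau,k))=\beta_j(\tau)+k(a_j+b_j\tau),$$

where $\beta_j$ has degree at most two and $\beta_j(0)=\varphi_j(x)$. The set $J_0$ maximizes $a_j$, and $J_1$ maximizes $b_j$ within $J_0$.

Choose $0<\xi_0<\xi_1$ such that the maximizers of $\beta_j(0)+b_j\xi$ over $J_0$ avoid $J_1$ for $\xi=\xi_0$ and lie in $J_1$ for $\xi=\xi_1$. As $k\to\infty$, the quantity $\varphi_j(z(\xi/k,k))-k\max_ia_i$ tends to $\beta_j(0)+b_j\xi$ for $j\in J_0$ and to $-\infty$ otherwise, uniformly for $\xi\in[\xi_0,\xi_1]$.

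Hence, for every large real $k$, all winners for $\tau\in[\xi_0/k,\xi_1/k]$ belong to $J_0$. They avoid $J_1$ at the left endpoint and lie in $J_1$ at the right endpoint. By connectedness, some $j\in J_1$ and $l\in J_0\setminus J_1$ win simultaneously at a point of this interval. For a given pair $(j,l)$, the set of $k$ for which this happens is semialgebraic. So one pair works for all large $k$.

For this pair,

$$\varphi_j-\varphi_l=\kappa\,(k\tau-\pi(\tau)),\qquad\kappa=b_j-b_l>0,\qquad\pi=(\beta_l-\beta_j)/\kappa .$$

At the points of simultaneous winning we have $\pi(\tau)=k\tau\ge\xi_0$ and $\tau\to0$. Thus $\pi(0)>0$, and these points are $(\tau_k,k)$ for large $k$. By (4.1), the responses $v+d_l(z)$ and $v+d_j(z)$ along $z=z(\tau,k)$ form a drifting tie, a contradiction. □

### 4.3 Stabilization Along Recession Directions

Apply (P2) to the closure of a slice, writing $\bar X=\operatorname{conv}Y+\operatorname{rec}\bar X$. The points of $Y$ have short denominators, however large the fixed integer components are. For $y\in Y$, the vector $\alpha_j(y)-\alpha_l(y)$ has a short denominator and norm $\lesssim1$. So there is a short integer $K$, the same for all slices, such that each of these vectors is a positive multiple of an integer vector of norm at most $K$.

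For $e\in\operatorname{rec}\sigma$, define the cone

$$\mathcal C(e)=\{r\in\operatorname{rec}\sigma:\ \ell^\top r\ge0\text{ for all integer }\ell\text{ with }\|\ell\|\le K,\ \ell^\top e\ge0\}.$$

It contains $e$. By (P1), it is generated by integer vectors of norm at most some short integer $\rho$. We call a matrix $R$ *compatible* with $\sigma$ if its columns $r_1,\dots,r_m$, $m\le N$, are integer vectors of norm at most $\rho$ from one cone $\mathcal C(e)$.

No integer vector $\ell$ with $\|\ell\|\le K$ takes both signs on the columns of a compatible matrix. Applying this to the points of $Y$ and using (4.2), we obtain for every vector $\mu>0$

$$(\alpha_j-\alpha_l)^\top R\mu\equiv0\text{ on }X\quad\Longrightarrow\quad(\alpha_j-\alpha_l)^\top R\equiv0\text{ on }X. \tag{4.3}$$

**Lemma 4.5** *Let the follower be tame, let $R$ be compatible with $\sigma$, and let $x\in\sigma\cap\mathbb M$. Then some $j\in J$ maximizes $\alpha_j(x)^\top r_i$ for all $i$ simultaneously.*

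*Proof* The property is closed within the slice $X$ of $x$, so we may assume that $x$ is rational. Let $\mu>0$ be an integer vector and put $r=R\mu$. Choose a rational $y\in X$ at which a function $(\alpha_j-\alpha_l)^\top r$ vanishes only if it vanishes on all of $X$. Define $J_0$ and $J_1$ as in Lemma 4.4. By (4.3), the row vector $\alpha_j(x)^\top R$ is the same for all $j\in J_1$.

Suppose it is different for some $l\in J_0$. The two row vectors agree on $\mu>0$. So there is an $i$ with $\alpha_l(x)^\top r_i>\alpha_j(x)^\top r_i$ for all $j\in J_1$. Translate $x$ and $y$ by $tr_i$ for a large integer $t$. By (4.2), this leaves $J_0$ and $J_1$ unchanged and makes $\varphi_l$ exceed every $\varphi_j$ with $j\in J_1$ at the translate of $x$. This contradicts Lemma 4.4.

Hence the function $\mu\mapsto\max_j\alpha_j(x)^\top R\mu$ has a unique maximal linear piece at every rational $\mu>0$. The set on which two given pieces are both maximal is a rational polyhedron, so uniqueness holds at every real $\mu>0$. The function is therefore linear on the open orthant, and by continuity on its closure. □

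The slopes $\alpha_j(x)^\top r_i$ of two rules can be arbitrarily close without being equal. The better slope might then need arbitrarily long to prevail. The next lemma shows that this does not happen.

**Lemma 4.6** *There is a short integer $\Lambda$ with the following property. If the follower is tame, $R$ is compatible with $\sigma$, and $x\in\sigma\cap\mathbb M$, then $W(x+R\lambda)$ is the same for all real vectors $\lambda$ with $\lambda_i\ge\Lambda(1+\|x\|)$ for all $i$.*

*Proof* Put $r=\sum_ir_i$, and let $J^*$ be the set of maximizers of $\alpha_j(x)^\top r$. By Lemma 4.5, each $j\in J^*$ maximizes all $\alpha_j(x)^\top r_i$. So the ranking within $J^*$ at $x+R\lambda$ does not depend on $\lambda$, and it suffices to show that no $l\notin J^*$ wins.

Fix $l\notin J^*$ and $j^*\in J^*$, and put $\varepsilon(x')=(\alpha_{j^*}(x')-\alpha_l(x'))^\top r$. Then $0<\varepsilon(x)\lesssim1$. In passing from $x$ to $x+R\lambda$, every $j\in J^*$ gains at least $\varepsilon(x)\min_i\lambda_i$ relative to $l$. It is therefore enough to prove

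$$\varphi_l(x)-\max_{j\in J^*}\varphi_j(x)\lesssim(1+\|x\|)\,\varepsilon(x). \tag{4.4}$$

Let $X$ be the slice of $x$, and define

$$P=\{x'\in\bar X:\text{ every }j\in J^*\text{ maximizes }\alpha_j(x')^\top r\},\qquad P_l=\{x'\in P:\varepsilon(x')\le0\}.$$

Both polyhedra can be described with short integer matrices and integer right-hand sides. We have $x\in P$ and $\varepsilon\ge0$ on $P$.

If $P_l=\emptyset$, then the minimum of $\varepsilon$ on $P$ is positive. By (P2) it has a short denominator, so $1\lesssim\varepsilon(x)$. Now (4.4) follows from $|\varphi_j(x)|\lesssim1+\|x\|$.

Let $P_l\ne\emptyset$. The points of $X$ whose set of maximizers is exactly $J^*$ are described by rational linear equations and strict inequalities. They include $x$, so they include a rational point $y$. Apply Lemma 4.4 to $y$ and any rational $x'\in P_l$. Here $l\in J_0$ and $J_1=J^*$, so

$$\varphi_l(x')\le\max_{j\in J^*}\varphi_j(x').$$

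By continuity, this holds on all of $P_l$. By (P4), there is an $x'\in P_l$ with $\|x-x'\|\lesssim\varepsilon(x)$. The $\varphi_j$ are quadratic polynomials with short coefficients, so their gradients have norm $\lesssim1+\|x\|$ on the segment from $x$ to $x'$. This yields (4.4). □

**Theorem 4.7** *The response graph of a tame follower is $M$-periodic for a short integer $M$. Moreover, it is a finite union of sets $Y+R\,\mathbb N^m$, where $R$ is an integer matrix and $Y$ is the intersection of $\Gamma$ with a bounded set defined by finitely many strict or weak rational linear inequalities.*

*Proof* Let $z\in\Gamma$ lie in the cell $\sigma$. By (P2), $z=y+e$ with $y\in\bar\sigma$, $\|y\|\lesssim1$ and $e\in\operatorname{rec}\sigma$. Write $e=\sum_{i\le m}\mu_ir_i$ with $m\le N$, $\mu_i>0$, and generators $r_i$ of $\mathcal C(e)$.

Put $\lambda_i=\lceil\mu_i\rceil-1$ and $x=z-\sum_i\lambda_ir_i$. Then $x=y+\sum_i\mu_i'r_i$ with $0<\mu_i'\le1$. Every inequality of $\bar\sigma$ that is strict at $z$ is therefore strict at $x$, and $x\in\sigma\cap\mathbb M$.

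Let $M_0$ be a short integer that bounds both $1+\|x\|$ and $N\rho$, and put $\Theta=2\Lambda M_0$. One of the $N+1$ intervals $[\Theta^a,\Theta^{a+1})$, $a=0,\dots,N$, contains no $\lambda_i$. For this $a$, put

$$x'=x+\sum_{\lambda_i<\Theta^a}\lambda_ir_i\in\sigma\cap\mathbb M,$$

and let $R$ consist of the remaining $r_i$. We have $1+\|x'\|\le2M_0\Theta^a$. The remaining coefficients are thus at least $\Theta^{a+1}\ge\Lambda(1+\|x'\|)$.

Let $x''$ be $x'$ plus $\Theta^{a+1}$ times the sum of the columns of $R$. Then $z$ lies in $x''$ plus the nonnegative integer span of these columns. By Lemma 4.6 and (4.1), this whole set lies in $\Gamma$. Finally, $\|x''\|\le3M_0\Theta^{N+1}\lesssim1$.

For the second statement, fix $(\sigma,R,a)$ and let $Y$ consist of those points $x''\in\Gamma$ that arise from some $x'\in\sigma$ with $1+\|x'\|\le2M_0\Theta^a$. There are finitely many such triples. □

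## 5 Variable Bounds and Exact Solution

In this section, "short" refers to the encoding length of the whole instance of (BP), including the follower. We first treat a quadratic function on $\mathbb N^m$.

**Lemma 5.1** *Let $q(\lambda)=\frac12\lambda^\top S\lambda+g^\top\lambda$, where $S$ is a symmetric integer $m\times m$ matrix and $g$ is real. Let $a\ge1$ bound their entries, and put $\Delta=((m+1)a)^{m+1}$. Then one of the following holds.*

1. *There is an $r\in\mathbb N^m$ with $\|r\|_1\le\Delta$ and $q(jr)\to\infty$ as $j\to\infty$.*
2. *For each $\lambda\in\mathbb N^m$ there is a $\lambda'\in\mathbb N^m$ with $\|\lambda'\|\le2\Delta^4$ and $q(\lambda')\ge q(\lambda)$.*

*Proof* For a nonempty index set $I$, maximize $x^\top Sx$ over the standard simplex supported on $I$. Choose a maximizer $x$ with minimal support $I'$. It solves $S_{I'I'}x=\mu\mathbf 1$, $\mathbf 1^\top x=1$. This system in $(x,\mu)$ is nonsingular, since moving along a kernel vector would preserve the value and shrink the support. By Cramer's rule, $x=r_I/\|r_I\|_1$ with $r_I\in\mathbb N^m$ and $\|r_I\|_1\le\Delta$.

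Assume that statement 1 fails. Then $x^\top Sx\le0$ for all $x\ge0$. Given $\lambda$, start with $I=\{1,\dots,m\}$. We modify $\lambda$ and $I$ while keeping $\lambda_i<\Delta$ for $i\notin I$. If $I=\emptyset$, we are done. Otherwise let $r=r_I$.

Suppose $r^\top Sr=0$. Then $r$ maximizes $x^\top Sx$ over the orthant, so $Sr\le0$. Also $g^\top r\le0$, since statement 1 fails. Hence

$$q(\lambda)-q(\lambda-r)=\lambda^\top Sr+g^\top r\le0.$$

Subtract $r$ as long as $\lambda\ge r$. Afterwards $\lambda_i<r_i\le\Delta$ for some $i\in I$. Remove $i$ from $I$ and repeat.

Suppose $r^\top Sr<0$. Then $x^\top Sx\le-\|x\|_1^2/\Delta^2$ for all $x\ge0$ supported on $I$. Write $\lambda=\lambda^\circ+x$, where $x$ is the part supported on $I$. We obtain

$$q(\lambda)-q(\lambda^\circ)\le\Delta^2\|x\|_1-\|x\|_1^2/(2\Delta^2).$$

So either $\lambda^\circ$ is at least as good as $\lambda$, or $\|x\|_1\le2\Delta^4$. □

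**Theorem 5.2** *There are short integers $M_1$ and $j_0$, depending only on the encoding length, such that the following hold for every instance of (BP) with a tame follower and feasible set $\mathcal F$.*

1. *If $\mathcal F\neq\emptyset$, then $\mathcal F$ contains a point of norm at most $M_1$.*
2. *If $F$ is bounded above on $\mathcal F$, then for each $w\in\mathcal F$ there is a $w'\in\mathcal F$ with $\|w'\|\le M_1$ and $F(w')\ge F(w)$.*
3. *The objective $F$ is unbounded above on $\mathcal F$ if and only if $F(w+r)>F(w)$ for some $w\in\mathcal F$ and some integer vector $r$ with $\|r\|\le M_1$ and $\|w-j_0r\|\le M_1$.*

*Proof* The sets $\mathbb R$ and $\mathbb Z$ are 1-periodic, and products of $M$-periodic sets are $M$-periodic. By Theorem 4.7, each $w\in\mathcal F$ therefore lies in a set $x+R\,\mathbb N^m$, with $\|x\|\lesssim1$ and $R$ short, whose points satisfy all constraints except possibly the linear ones. On this set the linear constraints read

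$$ER\lambda\le\lfloor b^u-Ex\rfloor,\qquad\lambda\in\mathbb N^m. \tag{5.1}$$

This system has short integer data. By (P3), $\mathcal F$ is $M'$-periodic for a short $M'$. This proves statement 1.

Now let $w\in x+R\,\mathbb N^m\subseteq\mathcal F$ be as in Definition 4.1, and apply Lemma 5.1 to $F(x+R\lambda)-F(x)$. For a suitable short $M_1\ge M'$, there are two possibilities. Either $w$ is matched by a feasible point of norm at most $M_1$. Or there is an integer vector $r$ with $\|r\|\le M_1$ such that $x+jr\in\mathcal F$ for all $j\in\mathbb N$ and $F(x+jr)\to\infty$. This proves statement 2. It also shows that such a ray exists whenever $F$ is unbounded above.

For statement 3, consider any real $x$ and integer $r$ of norm at most $M_1$. We have

$$F(x+(j+1)r)-F(x+jr)=\nabla F(x)^\top r+(j+\tfrac12)\,r^\top Hr .$$

Since $r^\top Hr$ is an integer, for a sufficiently large short $j_0$ this increment is positive at $j=j_0$ exactly if $F(x+jr)\to\infty$. Taking $w=x+j_0r$ on the ray found above proves necessity.

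For sufficiency, it remains to show that $x+j_0r\in\mathcal F$ implies $x+jr\in\mathcal F$ for infinitely many $j$. Let $x+j_0r\in x'+R\,\mathbb N^m\subseteq\mathcal F$ as in Definition 4.1. The system

$$jr-R\lambda=x'-x,\qquad(j,\lambda)\in\mathbb N^{m+1}$$

has integer data whose size is bounded independently of $j_0$, and it has a solution with $j=j_0$. Choose $j_0$ larger than the bound on $\|y\|$ in (P3). Then some column of $V$ has a positive first entry, so there are solutions with arbitrarily large $j$. □

**Corollary 5.3** *An instance of (BP) with a tame follower reduces in polynomial time to two instances with bounded variables. Its feasibility, its supremum and the attainment of the supremum can be determined exactly. If the follower's constraints contain no continuous leader variable, then every finite supremum is attained.*

*Proof* Add $\|w\|\le M_1$ to the leader's constraints and $\|v\|\le M_1+D$ to those of each follower. By Lemma 4.2(1), the new feasible set is $\{w\in\mathcal F:\|w\|\le M_1\}$. The second instance maximizes the quadratic function $F(w+r)-F(w)$ under the constraints of Theorem 5.2(3), with $r$ as additional leader variables. It is bounded in the same way, using $\|w\|\le(j_0+1)M_1$. Bounded instances are solved by enumerating the integer variables and eliminating real quantifiers [3].

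Suppose no continuous leader variable occurs in the follower's constraints. Along a convergent sequence in $\Gamma$, the follower's feasible set is then eventually constant, so $\Gamma$ is closed. The follower is tame by Proposition 2.6. Theorem 5.2(2) and compactness give attainment. □

In the last case, both bounded instances belong to the class treated in [13], after shifting the variables to be nonnegative.

**Corollary 5.4** *It is decidable whether a given follower is tame.*

*Proof* Test the conclusion of Lemma 4.6 for all cells $\sigma$, all compatible matrices $R$, and all $x\in\sigma\cap\mathbb M$ with $1+\|x\|\le2M_0\Theta^N$. This is a finite conjunction of first-order sentences over the reals, so it can be decided. A tame follower passes the test.

If a follower passes, the proof of Theorem 4.7 shows that $\Gamma$ is periodic. The proof of Theorem 5.2 uses nothing else about $\Gamma$. Hence the instance in Theorem 3.2(2) cannot exist, and the follower is tame. □

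*Remark 5.5* Assumption 4 of [13] does not ensure decidability beyond concave quadratic objectives. For natural numbers $a,a',t$ chosen by the leader, consider

$$\max\ \{tx_1+x_2-x_1x_2:\ 0\le x_1\le a+1,\ 0\le x_2\le a'\}.$$

The responses $(a+1,0)$ and $(0,a')$ are both optimal exactly if $a'=t(a+1)$. Likewise, the concave cubic problem $\max\{3ax-x^3:x\ge0\}$ returns $\sqrt a$. Either follower yields undecidability as in Theorem 3.2.

## 6 Curved Ties and the Trichotomy

We now fix the follower and separate the two decidable cases.

**Lemma 6.1** *If the follower has a curved tie, then for some rational $\delta>0$ the relation $y=x^2$, $|x|\le\delta$, can be imposed in (BP) with a fixed number of linear constraints, variables and copies of the follower.*

*Proof* Intersecting with a small rational box, the leader can constrain a point of the plane to lie on an arc $\mathcal A$ of a rational nondegenerate conic. If the conic is a parabola, a rational affine change of coordinates gives the claim.

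Otherwise we use the idea of Peaucellier's inversor. After a rational translation, the conic is $\langle P,P\rangle=\beta$, where $\beta\ne0$ and $\langle\cdot,\cdot\rangle$ is a nondegenerate rational symmetric bilinear form. Choose an interior point $P_0$ of $\mathcal A$ with a rational tangent vector $e$. Then $\langle P_0,e\rangle=0$, and nondegeneracy gives $\langle e,e\rangle\ne0$. Choose a rational $\theta$ close to 1 such that $\eta=(\theta^2-1)\beta/\langle e,e\rangle>0$. For $P$ on the conic, the point $(P+te)/\theta$ is on the conic exactly if

$$t^2+2t\,\frac{\langle P,e\rangle}{\langle e,e\rangle}-\eta=0.$$

The roots have product $-\eta$. Hence the constraints

$$P\in\mathcal A,\qquad(P+te)/\theta\in\mathcal A,\qquad(P-t'e)/\theta\in\mathcal A,\qquad t,t'\ge0$$

imply $tt'=\eta$.

If $\theta$ is close enough to 1, they can be satisfied for every $P\in\mathcal A$ near $P_0$. Along the arc, $\langle P,e\rangle$ takes all values near zero, so $t$ takes all values in an open interval. After rational rescaling, we can impose $y=1/x$ for $x$ near 1. The identity

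$$1-x^2=\left(\tfrac12\left(\tfrac1{1+x}+\tfrac1{1-x}\right)\right)^{-1}$$

completes the proof. □

Call a set *semilinear* if it is a finite Boolean combination of linear inequalities with real algebraic coefficients. Let $X$ be a slice of dimension $m$, and regard the $\varphi_j$ as polynomials on its affine hull. A pair $j,l$ *bends* in $X$ if the quadratic homogenization of $\varphi_j-\varphi_l$ has rank at least three and the set $\{x\in X:j,l\in W(x)\}$ has dimension $m-1$.

**Lemma 6.2** *If some pair bends in $X$, then the follower has a curved tie. If no pair bends, then $\Gamma\cap X$ is semilinear.*

*Proof* For a bending pair, both rules win on a relatively open piece of the smooth part of the quadric $\varphi_j=\varphi_l$. The affine planes in the affine hull of $X$ that meet this piece transversally form a nonempty open set. Those on which the homogenization has rank three form a dense open set. A rational plane in both sets gives a curved tie by (4.1).

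Suppose no pair bends. Consider all hyperplanes contained in the zero set of a nonzero difference $\varphi_j-\varphi_l$. There are finitely many, and they have algebraic coefficients. They divide $X$ into open convex regions $U$.

If a nonzero difference has rank at most two, its zero set is either a union of such hyperplanes or has codimension at least two. Hence the points of $U$ at which two different polynomials win form a semialgebraic set of codimension at least two. Its complement in $U$ is connected and dense. So $\max_i\varphi_i$ equals a single polynomial $\varphi_j$ on $\bar U$.

Since $\varphi_0=0$, we have $\varphi_j\ge0$ on $\bar U$, and $\Gamma\cap X\cap\bar U$ is the zero set of $\varphi_j$ in $X\cap\bar U$. A zero in the relative interior of a face of $\bar U$ is a stationary point on that face. The stationary points form an affine subspace on which $\varphi_j$ is constant. The zero set is therefore semilinear. □

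**Theorem 6.3** *Fix a follower satisfying Assumption A, and consider feasibility of (BP) with the number of copies, the additional variables and the linear constraints as input. This problem is*

1. *undecidable if the follower has a drifting tie,*
2. *∃ℝ-complete if it has a curved tie but no drifting tie,*
3. *NP-complete if it has neither.*

*There is an algorithm that determines from the follower's data which case applies.*

*Proof* Case 1 is Theorem 3.2.

Let the follower be tame. A feasible instance has a feasible point of norm at most $M_1$. Its integer components can be encoded by polynomially many binary variables, and $\Gamma$ is the intersection of $\mathbb M$ with a fixed semialgebraic set. So the problem is in ∃ℝ.

By [1], it is ∃ℝ-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[1/2,2]$. Given a curved tie, Lemma 6.1 expresses $xy=1$ as

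$$(\delta(x+y)/4)^2-(\delta(x-y)/4)^2=\delta^2/4 .$$

This proves case 2.

In case 3, NP-hardness already holds for $p=0$. The finitely many bounded sets $Y$ of Theorem 4.7 meet only finitely many slices. By Lemma 6.2, they are semilinear over one fixed real number field. A certificate consists of three parts:

- for each copy, one of the sets $Y+R\,\mathbb N^m$ and a convex piece of $Y$;
- the integer multipliers $\lambda$, including those for $w^0$, which can be taken short by (5.1) and (P3);
- a solution of the remaining system of strict and weak linear inequalities over the number field.

If that system is solvable, Cramer's rule gives a solution of polynomial size. As the field is fixed, the certificate can be checked in polynomial time.

Finally, tameness is decidable by Corollary 5.4. For a tame follower, we test the finitely many slices meeting the sets $Y$ for bending pairs, which is possible by quantifier elimination [3]. A bending pair gives a curved tie. If there is none, Theorem 4.7 and Lemma 6.2 show that $\Gamma$ meets every box in a semilinear set. The same then holds for the active set of any tie. A semilinear subset of a nondegenerate conic is finite, so no tie is curved. □

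All three cases occur with one binary and one continuous follower variable. Example 2.4 with $c_0>0$ is in case 1, Example 2.5 is in case 2, and Example 2.4 with $c_0\le0$ is in case 3.

## 7 Conclusions

For convex quadratic mixed-integer followers with linear constraints, a drifting tie is the only obstruction to solving (BP) without variable bounds. If one exists, the leader can square integers and feasibility is undecidable. If none exists, the response graph is periodic and bounds with polynomially many bits are valid. Curved ties then decide whether feasibility, for a fixed follower, is NP-complete or ∃ℝ-complete. Excluding continuous leader variables from the follower's constraints thus has a second effect besides closedness: it makes the boundedness assumption unnecessary for this class.

Two questions remain open. Our test for tameness enumerates cells and rules, and we have not determined the complexity of recognizing tame followers. We also do not know how few copies of a given follower with a drifting tie suffice for undecidability.
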